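# Nonparametric Additive Models from a Vanishing Fraction of the Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Element-wise subset selection has been proposed as a faster alternative to row subsampling for nonparametric additive models, but the number of elements that accurate estimation requires has not been known. We determine this number up to constants. Consider $n$ observations of $p$ possibly dependent covariates, of which at most $k$ have an effect, each of smoothness $\alpha$. To attain the full-sample minimax rate, a method that reads whole rows, or that selects without using the responses, needs order $np$ elements. A method that selects single entries adaptively needs order $nk+pn^{(4\alpha+1)/(4\alpha+2)}$. If it can also draw nonzero elements from the columns of the spline design matrix, the order falls to $nk+pn^{2\alpha/(2\alpha+1)}\log n$, and the logarithm is necessary. One algorithm attains both element-wise bounds, in time proportional to the number of elements read and without a minimum signal condition. Sparse additive models can therefore be fitted at the full-sample rate in sublinear time.

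**Keywords:** Core-elements; Minimax lower bound; Regression spline; Sublinear algorithm; Subset selection

## 1. Introduction

A nonparametric additive model (NAM) writes a regression function as a sum of smooth univariate components, each of which can be estimated at the univariate rate (Stone 1985). This remains true when there are many covariates and few of them matter. If $k$ of the $p$ components are nonzero and have smoothness $\alpha$, the minimax squared error is of order $kn^{-2\alpha/(2\alpha+1)}$ unless $p$ is extremely large (Raskutti, Wainwright, and Yu 2012). Standard estimators and screening rules read all $np$ covariate values (Meier, van de Geer, and Bühlmann 2009; Fan, Feng, and Song 2011).

The usual way to reduce the cost of fitting is to keep a subset of the rows (Wang, Yang, and Stufken 2019; Zhang et al. 2023). Li, Zhang, and Meng (2024) argued that one should select elements instead, because a local spline basis makes the design matrix sparse. Their Core-NAM method keeps the largest elements of each column and performs very well in experiments. Its approximation guarantee, however, requires the sketch to be close to the whole matrix in spectral norm. The underlying question remains open. How many elements does full-sample accuracy require, and can element-wise selection beat every row-wise method by more than a constant factor?

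The closest results concern regression with partially observed attributes (Cesa-Bianchi, Shalev-Shwartz, and Shamir 2011). For sparse linear models, Murata and Suzuki (2018) combined partial observation with hard thresholding. Unless the nonzero coefficients are bounded away from zero, their bound on the attributes read is as large as the table that a full-information method needs. Tyagi and Vybíral (2018) learn sparse additive functions from evaluations at freely chosen points, which a given dataset does not provide. Detection and selection of additive components have been studied when all coordinates are observed equally (Gayraud and Ingster 2012; Butucea and Stepanova 2017; Kotekal and Gao 2023).

**Major contributions.** *First, we give a sublinear algorithm.* It attains the full-sample minimax rate uniformly over sparse NAMs while reading a fraction of the data that vanishes as $n$ and $p/k$ grow. To our knowledge it is the first with this property. *Second, we prove matching lower bounds.* They cover all adaptive procedures, even those with free responses and unlimited computation. *Third, we identify the source of the advantage.* Selecting elements gives one polynomial saving, and the locality of the basis gives another. Neither is available unless the selection uses the responses. Table 1 summarizes the results.

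**Table 1.** Order of the cost that is necessary and sufficient for the full-sample rate, under the conditions of Corollary 1.

| Selection | General $\alpha$ | $\alpha=2$ |
|---|---|---|
| Whole rows | $np$ | $np$ |
| Elements, ignoring the responses | $np$ | $np$ |
| Entries of the data table | $nk+pn^{(4\alpha+1)/(4\alpha+2)}$ | $nk+pn^{9/10}$ |
| Elements of sparse columns | $nk+pn^{2\alpha/(2\alpha+1)}\log n$ | $nk+pn^{4/5}\log n$ |

Section 2 describes the model and the ways of reading data. Section 3 develops the algorithm, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendices.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2[0,1]$ norm of a function, and $\|\cdot\|_2$ for the spectral norm. The squared norm of a tuple of functions is the sum of their squared norms. Positive constants $c,C,C_1,\dots$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the parameters $\alpha$ and $\kappa$ below.

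### 2.1. Sparse Nonparametric Additive Model

The observations $(\boldsymbol x_i,y_i)\in[0,1)^p\times\mathbb R$, $i\le n$, are iid, with

$$y=f(\boldsymbol x)+\varepsilon,\qquad f(\boldsymbol x)=\mu+\sum_{j=1}^pf_j(x_j),\qquad \int_0^1f_j=0 .$$

Fix $\alpha>1/2$ and $\kappa\ge1$, and put

$$D=\lceil\alpha\rceil,\qquad A=160\kappa^2,\qquad K=\lceil256\kappa^4(A+1)^2\rceil\,k .$$

We assume the following.

**(C1)** The set $S_0=\{j:f_j\neq0\}$ has at most $k$ members. Each component satisfies $\|f_j\|_\infty\le1$ and $|f_j^{(D-1)}(x)-f_j^{(D-1)}(x')|\le|x-x'|^{\alpha-D+1}$.

**(C2)** $\mathbb E(e^{t\varepsilon}\mid\boldsymbol x)\le e^{t^2/2}$ for all real $t$.

**(C3)** Each $x_j$ has a density between $1/\kappa$ and $\kappa$. For every set $U$ of at most $3K$ covariates and all $v_j\in L_2[0,1]$ with zero integral,

$$\kappa^{-1}\sum_{j\in U}\|v_j\|^2\le\operatorname{var}\Big\{\sum_{j\in U}v_j(x_j)\Big\}\le\kappa\sum_{j\in U}\|v_j\|^2 .$$

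Condition (C3) is a sparse eigenvalue condition with an arbitrary condition number. The covariate distribution is otherwise unknown, and the nonzero components may be arbitrarily small.

We index accuracy by a power of two $q$, which plays the role of the number of knots, and write $\delta=q^{-\alpha}$. An estimator $\hat f$ is **$q$-accurate** if, in every model satisfying (C1)–(C3),

$$\int(\hat f-f)^2\,dP_{\boldsymbol x}\le k\delta^2 \tag{1}$$

with probability at least $3/4$.

### 2.2. Local Basis

For a power of two $Q$, divide $[0,1)$ into the cells $I_b=[(b-1)/Q,b/Q)$. Let $\mathcal V_Q$ consist of the functions that are polynomials of degree below $D$ on each cell, and let $\Pi$ be the orthogonal projection onto $\mathcal V_Q$.

Let $\boldsymbol\psi$ be the vector of the first $D$ orthonormal Legendre polynomials on $[0,1]$, so that $\|\boldsymbol\psi(x)\|\le D$. The vector $\boldsymbol\phi(x)\in\mathbb R^{DQ}$ with blocks $\sqrt Q\,\boldsymbol\psi(Qx-b+1)1\{x\in I_b\}$ is an orthonormal basis of $\mathcal V_Q$. We identify members of $\mathcal V_Q$ with their coefficient vectors. The Cauchy–Schwarz inequality and Taylor's theorem give, for $v\in\mathcal V_Q$,

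$$\|v\|_\infty\le D\sqrt Q\|v\|,\qquad\|f_j-\Pi f_j\|\le Q^{-\alpha},\qquad\|f_j-\Pi f_j\|_\infty\le(D+1)Q^{-\alpha}. \tag{2}$$

### 2.3. Rows, Entries, and Core-Elements

A procedure sees the data only through queries, which may be randomized and may depend on all earlier answers. Reading a response costs one. We compare three kinds of covariate query.

- A **row query** returns $\boldsymbol x_i$ and costs $p$.
- An **entry query** returns $x_{ij}$ and costs one.
- A **core query** specifies a covariate $j$, an interval $I$, and an ordered list of distinct rows. It returns the first listed row $i$ with $x_{ij}\in I$, together with $x_{ij}$, or reports that there is none. It costs one.

A procedure has budget $s$ if it never spends more than $s$. It is **response-blind** if its covariate queries do not depend on the responses.

An entry query is a core query with $I=[0,1)$. The general core query abstracts the operation behind Core-NAM, since the large elements in a column of a local basis belong to the rows whose covariate lies in an interval.

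Our lower bounds allow arbitrary lists. Our algorithm only needs to draw a uniformly random row of a fixed batch with $x_{ij}\in I_b$, that is, a random nonzero element of a column. This takes constant time if the design matrix of each batch is stored by sparse columns. That storage is built once in $O(np)$ time and serves any number of response variables. Entry queries need no preparation.

## 3. Method

A gradient step for a NAM computes a score vector for every covariate, although few of these vectors are large. We use probes to find the large ones, and compute only those. The entry probe exploits the fact that testing a function is easier than estimating it (Ingster and Suslina 2003), which Kong and Valiant (2018) used to estimate explained variance from few samples. The outer iteration is hard thresholding with an enlarged support (Jain, Tewari, and Kar 2014; Murata and Suzuki 2018).

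**Stages and scores.** Let $\rho=1-1/(2\kappa^2)$, and let $T$ be the smallest integer with $\rho^T\le\delta/\sqrt{2\kappa}$. Stage $t=0,\dots,T-1$ has error level $\eta=\rho^t$ and confidence parameter $u=50(T-t)^2$. It uses

$$\lambda=\frac{\eta}{8\kappa(A+1)},\qquad\tau=\frac{\eta\sqrt{k/K}}{40\kappa^2},\qquad V=1+k^2Q\eta^2,\qquad N=\Big\lceil\frac{C_1u(Q+\log p)V}{\tau^2}\Big\rceil,$$

where $Q$ is the smallest power of two with $Q\ge\tau^{-1/\alpha}$. Note that $Q\ge2$ and $Q\tau^2\le2$. The constants $C_1,C_2,C_3$ are taken sufficiently large, in that order.

Given residuals $e_i$ on a batch of $N$ rows, the score of covariate $j$ is

$$\hat g_j=\frac1N\sum_ie_i\boldsymbol\phi(x_{ij}).$$

We call $j$ *light* if $\|\hat g_j\|\le\lambda$ and *heavy* if $\|\hat g_j\|\ge A\lambda$. A probe is a randomized test that should answer "small" in the first case and "large" in the second.

**Sequential repetition.** Given a randomized test, $\mathrm{Seq}(d,L)$ calls it independently and moves a walk, started at zero, up one step for "large" and down one step for "small". It answers "small" as soon as the walk reaches $-d$, and "large" if this has not happened after $L$ calls. Discarding null coordinates early in this way is familiar from adaptive sensing (Haupt, Castro, and Nowak 2011; Malloy and Nowak 2014).

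**Entry probe.** Draw two independent samples of $\lceil C_2\sqrt Q\,V/\lambda^2\rceil$ rows from the batch, with replacement. Average $e_i\boldsymbol\phi(x_{ij})$ over each sample. Answer "large" if the inner product of the two averages exceeds $2\lambda^2$.

**Core probe.** A large score may be spread over all cells or concentrated in a few. We therefore examine a few cells precisely and many cells roughly, following Levin's work investment strategy (see Goldreich 2017). For each level $l=0,\dots,\log_2(4Q)$, put $\lambda_l^2=2^{l+7}\kappa^2\lambda^2$ and draw $2^l$ cells independently and uniformly.

To each drawn cell $b$, apply $\mathrm{Seq}(1,10l+30)$ with the following cell test. Draw $\lceil C_2V/\lambda_l^2\rceil$ batch rows with $x_{ij}\in I_b$, with replacement, and answer "large" if the average of $e_i\boldsymbol\psi(Qx_{ij}-b+1)$ has norm above $2\lambda_l$. An empty cell is declared small.

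The probe answers "large" if any of these sequential tests does. It also stops and answers "large" if its cost is about to exceed $C_3V\lambda^{-2}\log Q$. Otherwise it answers "small".

> **Algorithm 1** Probe-NAM
>
> 1. **Input:** $k,q,\alpha,\kappa$, and one of the two probes. Set $h_1=\dots=h_p=0$ and $S=\emptyset$.
> 2. For $t=0,\dots,T-1$:
>    - (a) Take two unused batches of $N$ rows. Read their responses and the covariates in $S$.
>    - (b) Let $\hat\mu$ be the mean of $y_i-\sum_jh_j(x_{ij})$ on the first batch. On the second, set $e_i=y_i-\hat\mu-\sum_jh_j(x_{ij})$.
>    - (c) For every $j$, run $\mathrm{Seq}(d,L)$ on the probe, with $d=\lceil\log(u\kappa^2\eta^2/\lambda^2)\rceil$ and $L=10\lceil d+\log(up/k)\rceil$. Let $J$ consist of $S$ and the covariates declared large.
>    - (d) For $j\in J$, compute $\hat g_j$ exactly and set $z_j=h_j+\kappa^{-1}(\hat g_j-\int\hat g_j)$.
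>    - (e) Replace $S$ by the $\min(K,|J|)$ members of $J$ with the largest $\|z_j\|$. Set $h_j=z_j$ on $S$ and $h_j=0$ elsewhere.
> 3. Recompute $\hat\mu$ on $\lceil100/\delta^2\rceil$ unused rows.
> 4. **Return** $\hat f=\hat\mu+\sum_jh_j$.

**Computational cost.** In the real-number model, every step takes time at most proportional to the bound on its query cost, because $Q=O(\lambda^{-2})$ and $Q=O(N)$. No Gram matrix is formed. The algorithm is halted, with output zero, if it would exceed the budget in Theorem 1.

## 4. Theoretical Results

Throughout this section, $q\ge q_0$ for a constant $q_0=q_0(\alpha,\kappa)$, and

$$1\le k\le\min(p,\;q^{\alpha-1/2}). \tag{3}$$

### 4.1. Accuracy Guarantee

**Theorem 1.** *If $n\ge C_0(q+\log p)q^{2\alpha}$, Algorithm 1 is $q$-accurate and touches at most $C_0(q+\log p)q^{2\alpha}$ rows. Its budget and running time are at most*

$$C(kq+p\sqrt q)\,q^{2\alpha}\quad\text{with the entry probe},\qquad C(kq+p\log q)\,q^{2\alpha}\quad\text{with the core probe}.$$

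The first term is the cost of estimating $k$ components whose locations are known. The second is the cost of finding those that matter at accuracy $\delta$. With the entry probe, the algorithm uses entry queries only.

### 4.2. Optimality

**Theorem 2.** *Let a $q$-accurate procedure have budget $s$. For every $n$, and even if responses are free:*

*(a) with row queries, $s\ge c\,p(q+\log p)q^{2\alpha}$;*

*(b) with entry queries, $s\ge c\,(kq+p\sqrt q)q^{2\alpha}$;*

*(c) with core queries, $s\ge c\,(kq+p\log q)q^{2\alpha}$;*

*(d) with response-blind queries of any kind, $s\ge c\,pq^{2\alpha+1}$.*

*Moreover, no $q$-accurate estimator exists if $n<c(q+\log p)q^{2\alpha}$.*

Theorem 1 matches (b) and (c), and reading every row that the algorithm touches matches (a). The three optimal costs are thus known up to constants. Taking $q$ as large as the sample allows gives Table 1.

**Corollary 1.** *Let $q$ be the largest power of two with $2C_0q^{2\alpha+1}\le n$, and assume $q\ge q_0$, (3), and $\log p\le q$. Then $k\delta^2\asymp kn^{-2\alpha/(2\alpha+1)}$ is the minimax rate for the full sample. The smallest budgets of $q$-accurate procedures have the orders in Table 1.*

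For $\alpha=2$, the corollary allows $k$ up to order $n^{3/10}$ and $\log p$ up to order $n^{1/5}$.

**Remark 1.** The theorems can also be read at a fixed budget of $r=s/p$ elements per covariate. Suppose $n$ is large enough and $kq\le p\le e^q$ at the accuracies being compared. The best squared error per component is then of order

$$r^{-2\alpha/(2\alpha+1)},\qquad r^{-4\alpha/(4\alpha+1)},\qquad\frac{\log r}{r}$$

for row, entry, and core queries, respectively. The last rate is within a logarithm of the parametric rate.

**Remark 2.** When $\log p\le q$, core queries improve on row queries by a factor of order $\min(p/k,\,q/\log q)$. For fixed $p$, the setting of Li, Zhang, and Meng (2024), the minimax advantage is therefore a constant. It becomes unbounded when most covariates are irrelevant. By part (d), a rule that selects from the design matrix alone cannot realize it.

The lower bounds are proved with binary responses. They change little under Gaussian errors.

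**Proposition 1.** *Suppose also that $nk^2\le cq^{4\alpha-1/4}$. The bounds (a)–(d), divided by $\log q$, hold for procedures that are required to be $q$-accurate only under uniform covariates and independent $N(0,1)$ errors.*

## 5. Concluding Remarks

We have determined how much of the data a sparse NAM requires under row-wise and element-wise selection. Selecting elements saves a polynomial factor, and exploiting the sparsity of the spline columns saves another.

The results concern rates. The constants in Algorithm 1 are large, and we report no experiments. The algorithm also takes $k$, $\alpha$, and $\kappa$ as known. Open questions include adaptation to these parameters, removal of (3) and (C3), and the exact logarithmic factor under Gaussian errors, where rows with extreme residuals are unusually informative.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *If a test answers "large" with probability at most $1/4$, then $\mathrm{Seq}(d,L)$ makes at most $2d$ calls on average and answers "large" with probability at most $3^{d/2}4^{-L/10}$. If the test answers "large" with probability at least $3/4$, then $\mathrm{Seq}(d,L)$ answers "small" with probability at most $3^{-d}$.*

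*Proof.* In the first case the drift is at most $-1/2$ and the stopped walk is at least $-d$, so Wald's identity bounds the number of calls. Each step $\zeta$ satisfies $\mathbb E3^{\zeta/2}\le\sqrt3/2<4^{-1/10}$, and Markov's inequality for the unstopped walk at time $L$ gives the error bound. The second case is the gambler's ruin bound. ∎

Fix a stage and condition on the earlier ones. The resolutions are nested, so each $h_j$ lies in $\mathcal V_Q$ and has zero integral. Put $\Delta_j=f_j-h_j$ and $\Delta(\boldsymbol x)=\sum_j\Delta_j(x_j)$. In Lemmas 2–4 we assume

$$\sum_j\|\Delta_j\|^2\le k\eta^2. \tag{4}$$

Define $\gamma_j\in\mathcal V_Q$ by $\langle\gamma_j,v\rangle=\operatorname{cov}\{\Delta(\boldsymbol x),v(x_j)\}$ for $v\in\mathcal V_Q$. Taking $v=1$ shows that $\int\gamma_j=0$. Let $R_{jb}$ be the set of rows of the second batch with $x_{ij}\in I_b$.

**Lemma 2.** *With probability at least $1-2/u$, for all $j$ and $b$,*

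$$\|\hat g_j-\gamma_j\|\le2\kappa\tau,\qquad\frac1{2\kappa}\le\frac{Q|R_{jb}|}N\le2\kappa,\qquad\frac QN\sum_{i\in R_{jb}}e_i^2\le CV. \tag{5}$$

*Proof.* At most $K+k$ of the $\Delta_j$ are nonzero, and $\Delta_j=(f_j-\Pi f_j)+\Pi\Delta_j$. By (2) and (4),

$$\|\Delta\|_\infty\le(D+1)k\tau+D\sqrt{Q(K+k)k}\,\eta\le C\sqrt V .$$

A residual has the form $e=\varepsilon+\Delta-\mathbb E\Delta+\nu$, where $\nu=\mu+\mathbb E\Delta-\hat\mu$. Since $\mathbb E\nu^2\le CV/N$, we have $|\nu|\le\tau$ with probability at least $1-1/u$. Condition on such a first batch. Then $\mathbb E(|e|^m\mid\boldsymbol x)\le(CVm)^{m/2}$ for $m\ge2$. By the density bound, the mean of $\hat g_j$ is within $\sqrt\kappa\,\tau$ of $\gamma_j$.

We use Bernstein's inequality. If $\mathbb E|Z|^m\le m!\,v_0b_0^{m-2}/2$ for all $m\ge2$, an average of $N$ independent copies of $Z$ deviates from its mean by more than $x$ with probability at most $2\exp\{-Nx^2/(2v_0+2b_0x)\}$.

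For a unit vector $v\in\mathcal V_Q$, the variable $Z=e\,v(x_j)$ qualifies with $v_0=CV$ and $b_0=C\sqrt{VQ}$, by (2). As $Q\tau^2\le2$ and $V\ge1$, a deviation of $\tau/2$ has probability at most $2\exp(-cN\tau^2/V)$. The unit sphere has a $1/2$-net with at most $5^{DQ}$ points. If no net point has such a deviation, $\hat g_j$ is within $\tau$ of its mean, which gives the first claim.

For the second claim, take $Z=1\{x_j\in I_b\}$, with $v_0=C/Q$, $b_0=1$, and $x=1/(2\kappa Q)$. For the third, take $Z=e^21\{x_j\in I_b\}$, whose mean is at most $CV/Q$, with $v_0=CV^2/Q$, $b_0=CV$, and $x=V/Q$. Each fails with probability at most $2\exp(-cN/Q)$, and $N/Q\ge N\tau^2/(2V)$.

The total failure probability is at most $p(2\cdot5^{DQ}+4Q)\exp\{-cC_1u(Q+\log p)\}\le1/u$. ∎

**Lemma 3.** *Condition on batches satisfying (5). Either probe answers "large" with probability at most $1/4$ if $j$ is light, and at least $3/4$ if $j$ is heavy.*

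*Proof.* Write $W=\|\hat g_j\|^2$.

*Entry probe.* For a random batch row, $e_i\boldsymbol\phi(x_{ij})$ has mean $\hat g_j$. Its second moment matrix is block diagonal, and each block has trace at most $CV$ by (5). Its covariance matrix $\boldsymbol\Gamma$ therefore satisfies $\|\boldsymbol\Gamma\|_2\le CV$. With samples of size $m$, the inner product has mean $W$ and variance

$$\frac{\operatorname{Tr}(\boldsymbol\Gamma^2)}{m^2}+\frac{2\hat g_j^\top\boldsymbol\Gamma\hat g_j}m\le\frac{CQV^2}{m^2}+\frac{CVW}m\le\frac{\lambda^4+\lambda^2W}{100}.$$

Chebyshev's inequality handles both $W\le\lambda^2$ and $W\ge4\lambda^2$.

*Core probe.* Let $\boldsymbol w_b$ be the average of $e_i\boldsymbol\psi(Qx_{ij}-b+1)$ over $R_{jb}$, and let $\bar W=Q^{-1}\sum_b\|\boldsymbol w_b\|^2$. Block $b$ of $\hat g_j$ equals $\sqrt Q\,|R_{jb}|\boldsymbol w_b/N$, so

$$W/(4\kappa^2)\le\bar W\le4\kappa^2W .$$

One draw from a cell has second moment at most $CV$. With probability at least $3/4$, the average in the cell test is therefore within distance less than $\lambda_l$ of $\boldsymbol w_b$. Thus Lemma 1 applies when $\|\boldsymbol w_b\|\le\lambda_l$ and when $\|\boldsymbol w_b\|\ge3\lambda_l$.

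If $j$ is light, then $\bar W\le\lambda_0^2/32$. The expected number of drawn cells with $\|\boldsymbol w_b\|>\lambda_l$, over all levels, is

$$\frac1Q\sum_b\sum_l2^l\,1\{2^l<\|\boldsymbol w_b\|^2/\lambda_0^2\}\le\frac{2\bar W}{\lambda_0^2}\le\frac1{16}.$$

The other drawn cells produce a "large" with total probability at most $\sum_l2^l4^{-l}/32\le1/16$. Their expected cost is at most

$$\sum_l2^{l+1}\lceil C_2V/\lambda_l^2\rceil\le CV\lambda^{-2}\log Q,$$

so it exceeds the cap with probability at most $1/8$. These three bounds sum to $1/4$.

If $j$ is heavy, then $\bar W\ge50\lambda_0^2$. Put $\omega_b=\|\boldsymbol w_b\|^2/(9\lambda_0^2)$. The expected number of drawn cells with $\|\boldsymbol w_b\|\ge3\lambda_l$ is $Q^{-1}\sum_b\sum_l2^l1\{2^l\le\omega_b\}$. If some $\omega_b\ge4Q$, the top level alone contributes at least $4$. Otherwise each inner sum is at least $\omega_b-1$, and the total is at least $50/9-1>4$.

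The draws are independent, and each such cell is declared large with probability at least $2/3$. The cap can only produce "large". Hence the probe answers "small" with probability at most $e^{-8/3}<1/4$. ∎

**Lemma 4.** *With probability at least $1-5/u$, the stage makes at most $Cu^2p$ probe calls, spends at most $CkN$ otherwise, and returns $h^+$ with $\sum_j\|h_j^+-f_j\|^2\le k\rho^2\eta^2$.*

*Proof.* Condition on (5). For $|U|\le K$, condition (C3) and the Cauchy–Schwarz inequality give

$$\|\gamma_U\|^2=\operatorname{cov}\Big\{\Delta,\sum_{j\in U}\gamma_j(x_j)\Big\}\le\kappa\sqrt k\,\eta\,\|\gamma_U\|,\qquad\text{so}\qquad\|\gamma_U\|^2\le\kappa^2k\eta^2. \tag{6}$$

Our parameters satisfy $2\kappa\tau\le\lambda/2$ and $K\lambda^2/4\ge\kappa^2k\eta^2$. A covariate that is not light has $\|\gamma_j\|>\lambda/2$, so by (6) there are fewer than $K$ of them.

Lemmas 1 and 3 now bound three expectations.

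- The number of light covariates declared large has mean at most $k/u$.
- The number of probe calls has mean at most $2dp+KL\le Cup$, since $k\log(p/k)\le p$.
- The sum of $\|\gamma_j\|^2$ over heavy $j\in S_0\setminus J$ has mean at most $3^{-d}\kappa^2k\eta^2\le k\lambda^2/u$.

With probability at least $1-3/u$, these quantities are at most $k$, $Cu^2p$, and $k\lambda^2$, respectively. Then $|J|\le3K$, which proves the cost claims.

Let $S$ and $S^+$ be the old and new supports, and let $U=S\cup S^+\cup S_0$, so that $|U|\le3K$. Set $z_j=0$ for $j\notin J$. Let $\Sigma$ be the operator of the quadratic form in (C3) on tuples $(v_j)_{j\in U}$ with zero integrals. Its spectrum lies in $[1/\kappa,\kappa]$, and $\gamma_U=\Pi\Sigma\Delta_U$. The ideal update $z_U^\circ=h_U+\gamma_U/\kappa$ therefore satisfies

$$\|z_U^\circ-\Pi f_U\|=\|\Pi(I-\Sigma/\kappa)\Delta_U\|\le(1-\kappa^{-2})\sqrt k\,\eta .$$

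For $j\in U\cap J$, we have $\|z_j-z_j^\circ\|\le2\tau$, because centering is an orthogonal projection that fixes $\gamma_j$. Any $j\in U\setminus J$ belongs to $S_0$ and has $\|z_j-z_j^\circ\|=\|\gamma_j\|/\kappa$. If such a $j$ is not heavy, then $\|\gamma_j\|\le A\lambda+2\kappa\tau$. The heavy ones were bounded above. Together with (2), this gives

$$\|z_U-f_U\|\le\sqrt k\Big\{(1-\kappa^{-2})\eta+\frac{(A+1)\lambda}\kappa+\tau\big(1+2\sqrt{3K/k}\big)\Big\}\le\Big(1-\frac3{4\kappa^2}\Big)\sqrt k\,\eta .$$

If $|J|\le K$, then $h^+=z$ and we are done. Otherwise $S^+\setminus S_0$ has at least $K-k$ members, each with norm at least that of every discarded $z_j$. Hence

$$\|z_{S_0\setminus S^+}\|^2\le\frac k{K-k}\|z_{S^+\setminus S_0}\|^2\le\frac{\|z_U-f_U\|^2}{16\kappa^4}.$$

It follows that $\|h^+-(f_j)_j\|\le\{1+1/(4\kappa^2)\}\|z_U-f_U\|\le\rho\sqrt k\,\eta$. ∎

**Proof of Theorem 1.** Condition (4) holds at $t=0$ by (C1). By Lemma 4 and induction, all stages succeed except with probability at most $\sum_{i\ge1}1/(10i^2)<0.17$.

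On that event, (C3) gives $\operatorname{var}\Delta\le k\delta^2/2\le1$ at the end. The left side of (1) equals $\operatorname{var}\Delta+\nu^2$, and Step 3 gives $\mathbb E\nu^2\le\delta^2/50$. So (1) fails with probability at most $0.17+0.04<1/4$.

At stage $t$ we have $\eta\asymp\delta\rho^{-(T-t)}$, and therefore $Q\le Cq$. By (3) and $1/\alpha<2$,

$$\frac V{\tau^2}\asymp\frac V{\lambda^2}\asymp\eta^{-2}+k^2\eta^{-1/\alpha}\le C\rho^{(T-t)/\alpha}q^{2\alpha}.$$

The sum of $u^2\rho^{(T-t)/\alpha}$ over the stages is bounded by a constant. The batches thus contain $O\{(q+\log p)q^{2\alpha}\}$ rows in all. The probes cost $O(p\sqrt q\,q^{2\alpha})$ or $O(pq^{2\alpha}\log q)$. The remaining cost is $O\{k(q+\log p)q^{2\alpha}\}$, and $k\log p\le k\log k+p\le Ckq+p$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. Construction

Let $\boldsymbol x$ be uniform on $[0,1)^p$, let $\mu=0$, and let $y\in\{-1,1\}$ have conditional mean $f(\boldsymbol x)$. Then (C3) holds, and (C2) holds by Hoeffding's lemma. We place priors on $f$ and use only the fact that (1) holds with probability at least $0.7$ on average over the prior.

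Fix a smooth function $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$, and $\int\varphi^2=1$. Let $B=\|\varphi\|_\infty$. For an integer $Q$, put $\varphi_b(x)=\varphi(Qx-b+1)$ and

$$f_{\boldsymbol\theta}=a\sum_{b=1}^Q\theta_b\varphi_b,\qquad\boldsymbol\theta\in\{-1,0,1\}^Q .$$

We use two configurations:

- **(G1)** $Q=\lfloor c_1q\rfloor$ and $a=10\delta$;
- **(G2)** $Q=\lceil\sqrt q\rceil$ and $a\le10\delta q^{1/8}$.

For small $c_1$ and large $q$, the product $aQ^\alpha$ is as small as we wish, so $f_{\boldsymbol\theta}$ meets the smoothness requirement in (C1). By (3), $ka\le10q^{-3/8}$. We may therefore assume that $|f|\le1/2$ and $\bar a:=8aB\le1/2$.

Fix a covariate $j$ and the sum $f_{-j}$ of the other components. The joint density of an observation factors as

$$\frac{1+y_if_{-j}(\boldsymbol x_i)}2\,\{1+\xi_if_j(x_{ij})\},\qquad\xi_i=\frac{y_i}{1+y_if_{-j}(\boldsymbol x_i)},\qquad|\xi_i|\le2. \tag{7}$$

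Let $\mathcal G$ consist of all responses, all other covariates, and the procedure's random seed. Its law does not depend on $f_j$. Given $\mathcal G$, the $x_{ij}$ are independent with densities $1+\xi_if_j$. We include $\mathcal G$ in the transcript, which can only increase divergences.

To analyze core queries, we also include the cell containing each $x_{ij}$. The law of these labels does not depend on $\boldsymbol\theta$, because each bump integrates to zero.

We then split each core query to covariate $j$ into *inspections* of the listed rows, one at a time. An inspection is a *hit*, which reveals $x_{ij}$, or a *miss*, which reveals only that $x_{ij}\notin I$. A query produces at most one hit. Let $\pi$ be the conditional probability that the next inspection is a hit, and let $T_b$ be the sum of $\pi$ over inspections of rows in cell $b$. Then $\mathbb ET_b$ is the expected number of hits in that cell.

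**Lemma 5.** *For $\boldsymbol\theta\in\{0,1\}^Q$, the likelihood ratio of the transcript under $f_j=f_{\boldsymbol\theta}$ to that under $f_j=0$ has the form $\prod_b\Lambda_b^{\theta_b}$. Whenever $\theta_b=0$, the process $\Lambda_b$ is a martingale starting at one. It changes only at inspections in cell $b$, and then by a factor $1+\zeta$ with*

$$|\zeta|\le\bar a,\qquad\mathbb E(\zeta^2\mid\text{past})\le\bar a^2\pi .$$

*Proof.* Given $\mathcal G$ and the labels, a transcript restricts each $x_{ij}$ separately, either to a point or to the part of its cell not yet excluded. The entries therefore remain independent given the transcript. Let $Y_i$ be the value of $\varphi_b$ at that point, or its average over that set. By (7), the likelihood ratio has the stated form with

$$\Lambda_b=\prod_{i:\,x_{ij}\in I_b}(1+\xi_iaY_i).$$

Suppose $\theta_b=0$. An inspection of row $i$ changes $Y_i$ to a value $Y_i'\in[-B,B]$ with conditional mean $Y_i$. On a miss, $Y_i'$ takes a single value determined by the past, so its conditional variance is at most $4B^2\pi$. Finally, $\zeta=\xi_ia(Y_i'-Y_i)/(1+\xi_iaY_i)$, and the denominator is at least $1/2$. ∎

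### B.2. The Cost of Estimation

**Lemma 6.** *For any set of $k$ covariates, there is a prior under which a $q$-accurate procedure makes on average at least $ckq\delta^{-2}$ core queries to those covariates.*

*Proof.* We use Assouad's method. Give these covariates components of type (G1), with independent uniform $\theta_{jb}\in\{0,1\}$. The $kQ$ functions $a\varphi_b(x_j)$ are orthogonal, with squared norm $a^2/Q$. Estimate each $\theta_{jb}$ by rounding the corresponding coefficient of $\hat f$ to $\{0,1\}$.

Each wrong bit contributes at least $25\delta^2/Q$ to the loss. The expected fraction of wrong bits is therefore at most $0.3+0.04$.

Let $\mathrm{KL}_{jb}$ be the Kullback–Leibler divergence of the transcript law under $\theta_{jb}=0$ from that under $\theta_{jb}=1$, averaged over the other bits. By Pinsker's inequality, this bit is wrong with probability at least $(1-\sqrt{\mathrm{KL}_{jb}/2})/2$. By Jensen's inequality, the average of the $\mathrm{KL}_{jb}$ is at least $0.2$.

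Let $H_{jb}$ count the hits of covariate $j$ in cell $b$. Lemma 5 and the inequality $-\log(1+\zeta)\le-\zeta+\zeta^2$ for $\zeta\ge-1/2$ give

$$\mathrm{KL}_{jb}\le\bar a^2\,\mathbb E(H_{jb}\mid\theta_{jb}=0)\le2\bar a^2\,\mathbb EH_{jb}.$$

Hence $\mathbb E\sum_{j,b}H_{jb}\ge0.1\,kQ/\bar a^2$. ∎

### B.3. The Cost of Search

Call a prior on components of type (G1) or (G2) **$m$-hidden** if it has two properties. First, a draw has squared norm at least $50\delta^2$ with probability at least $0.99$. Second, for every $f_{-j}$ as above and every procedure making at most $m$ queries to covariate $j$, the transcript laws under this prior and under $f_j=0$ are within $1/20$ in total variation.

**Lemma 7.** *If an $m$-hidden prior exists, $m\ge1$, and $p\ge4k$, then every $q$-accurate procedure has budget $s\ge pm/80$.*

*Proof.* Form $k$ disjoint groups of $M=\lfloor p/k\rfloor$ covariates. In each group, independently, choose one covariate uniformly and draw its component from the prior. Let $\hat f_j$ be the projection of $\hat f$ onto the centered functions of $x_j$. In each group, guess the covariate with the largest $\|\hat f_j\|$.

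If $j$ is active and the guess is wrong, the group contributes at least $\|\hat f_j-f_j\|^2+\|\hat f_j\|^2\ge\|f_j\|^2/2$ to the loss. The expected fraction of correct guesses is thus at least

$$1-0.3-0.04-0.01=0.65. \tag{8}$$

At most a tenth of the groups receive more than $s'=10s/k$ queries. So there is a group for which, with probability at least $0.55$, the guess is correct and at most $s'$ queries are used.

Fix this group. Let $P_j$ be the law when its active covariate is $j$, and let $P_0$ be the law when it has none. Let $E_j$ be the event that one of the following occurs:

- covariate $j$ receives an $(m+1)$th query among the first $s'$ queries to the group;
- the procedure ends with at most $m$ queries to $j$ and guesses $j$.

This event can be decided from at most $m$ answers about covariate $j$, so $P_j(E_j)\le P_0(E_j)+0.05$. In every run, at most $s'/m+1$ of the $E_j$ occur. Therefore

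$$0.55\le\frac1M\sum_jP_j(E_j)\le0.05+\frac{s'/m+1}M .$$

Since $M\ge4$, we get $s'\ge mM/4$. The claim follows from $kM\ge p/2$. ∎

**Lemma 8.** *For entry queries, there is a $\lfloor c\sqrt q\,\delta^{-2}\rfloor$-hidden prior.*

*Proof.* We use the random sign construction of nonparametric testing (Ingster and Suslina 2003). Take (G1) with $\boldsymbol\theta$ uniform on $\{-1,1\}^Q$, so that $\|f_{\boldsymbol\theta}\|^2=100\delta^2$.

The likelihood ratio $\mathcal L_{\boldsymbol\theta}$ is the product of $1+\xi_if_{\boldsymbol\theta}(x_{ij})$ over the distinct entries read. Under $f_j=0$, each new entry is uniform given the past, and its $\xi_i$ is determined by the past. Successive conditioning gives

$$\mathbb E_0(\mathcal L_{\boldsymbol\theta}\mathcal L_{\boldsymbol\theta'})\le\exp\big(4m|\langle f_{\boldsymbol\theta},f_{\boldsymbol\theta'}\rangle|\big). \tag{9}$$

For independent $\boldsymbol\theta$ and $\boldsymbol\theta'$, the exponent is $t|Z|$, where $t=4ma^2/\sqrt Q$ and $Z$ is a normalized sum of $Q$ random signs. The chi-squared divergence of the mixture is at most

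$$\mathbb Ee^{t|Z|}-1\le t\,\mathbb E(|Z|e^{t|Z|})\le\sqrt2\,te^{t^2}.$$

This is below $1/100$ for small $c$, so the total variation distance is at most $1/20$. ∎

The next prior hides the scale on which the component is concentrated. Related logarithmic costs arise in testing with interval-conditional samples (Canonne, Ron, and Servedio 2015) and in searching for a biased coin with unknown parameters (Jamieson, Haas, and Recht 2016).

**Lemma 9.** *For core queries, there is a $\lfloor c\,\delta^{-2}\log q\rfloor$-hidden prior.*

*Proof.* Use (G2). Draw $l$ uniformly from $\{1,\dots,L_0\}$, where $L_0=\lfloor(\log_2q)/4\rfloor$. Put $w=2^{-l}$ and $a=10\delta/\sqrt w$, and let the $\theta_b$ be independent Bernoulli$(w)$ variables. Since $wQ\ge q^{1/4}$, the norm requirement follows from Chebyshev's inequality.

All expectations below are under $f_j=0$. The $T_b$ do not depend on $l$, and $\sum_b\mathbb ET_b\le m$. Given $l$, the likelihood ratio of the mixture is $\prod_b\{1+w(\Lambda_b-1)\}$, by Lemma 5. Since $\mathbb E\Lambda_b=1$, the divergence of the null law from this mixture is

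$$\mathrm{KL}_l=\sum_b\mathbb E\,F\{w(\Lambda_b-1)\},\qquad F(z)=z-\log(1+z).$$

For $z\ge-1/2$ we have $F(z)\le\min(z^2,|z|)$.

Fix $b$, and let $G$ be the event that $|\Lambda_b-1|$ exceeds $1/2$ at some time. Outside $G$, use $F(z)\le z^2$ and the martingale stopped at that time, whose variance is at most $(9/4)\bar a^2\mathbb ET_b$. On $G$, use $F\{w(\Lambda_b-1)\}\le w(\Lambda_b+1)$. At the stopping time $\Lambda_b\le9/4$, so optional stopping gives

$$\mathbb E\,F\{w(\Lambda_b-1)\}\le3w^2\bar a^2\,\mathbb ET_b+4w\,\mathbb P(G). \tag{10}$$

To bound $\mathbb P(G)$, stop $\Lambda_b-1$ at the same time, and also just before any inspection that would raise $\bar a^2T_b$ above one. The second rule is a stopping rule because $\pi$ is known before the inspection. Call the final value $Z$. Then

$$G\subset\{\bar a^2T_b>1\}\cup\{|Z|>1/2\}.$$

Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12) bounds the fourth moment of a martingale started at zero by a constant times the sum of two terms. They are the second moment of its predictable quadratic variation and the sum of the fourth moments of its increments. Here the predictable quadratic variation is at most $(9/4)\min(1,\bar a^2T_b)$, and the second term is at most $C\bar a^4\mathbb ET_b$. Markov's inequality now yields

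$$\mathbb P(G)\le C\,\mathbb E\min(1,\bar a^4T_b^2)+C\bar a^4\,\mathbb ET_b .$$

The quantity $\beta=w\bar a^2=(80B\delta)^2$ does not depend on $l$. Substituting into (10),

$$\mathrm{KL}_l\le C\sum_b\mathbb E\Big[(w+\bar a^2)\beta T_b+\min\Big\{w,\frac{(\beta T_b)^2}w\Big\}\Big].$$

Now sum over $l$. Both $w$ and $\bar a^2$ run through geometric sequences bounded by $1/2$, so each sums to at most one. Also $\sum_l\min(2^{-l},2^lz^2)\le4z$ for $z\ge0$. Hence

$$\sum_{l=1}^{L_0}\mathrm{KL}_l\le C\beta\sum_b\mathbb ET_b\le C\delta^2m .$$

By convexity, the divergence from the full mixture is at most $C\delta^2m/L_0$. Pinsker's inequality completes the proof. ∎

### B.4. Proof of Theorem 2

*Parts (b) and (c).* Lemma 6 gives $s\ge ckq\delta^{-2}$. If $p<4k$, this already implies both bounds. Otherwise Lemma 7, combined with Lemma 8 or Lemma 9, supplies the second term.

*Part (d).* The covariates have the same law in all our models. For a response-blind procedure, the expected number of queries to each covariate is therefore independent of $f$. Some $k$ covariates receive at most $ks/p$ queries in expectation, and Lemma 6 applied to them gives $s\ge cpq\delta^{-2}$.

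*Part (a).* A procedure that reads at most $m$ rows makes at most $m$ entry queries to each covariate. Lemma 6 gives $m\ge cq\delta^{-2}$.

Next use the groups of Lemma 7 with the prior of Lemma 8. The bound (8) needs only the norm property, so some group is guessed correctly with probability at least $0.65$. By (9), $\mathbb E_0(dP_j/dP_0)^2\le e^{4ma^2}$. Two applications of the Cauchy–Schwarz inequality give

$$0.65\le\frac1M\sum_j\big\{e^{4ma^2}P_0(\text{the guess is }j)\big\}^{1/2}\le\big(e^{4ma^2}/M\big)^{1/2}.$$

Thus $400m\delta^2\ge\log(0.4M)\ge\log p-Cq$, by (3). Combining the two bounds gives $m\ge c(q+\log p)\delta^{-2}$, which proves (a).

Finally, any estimator can be run after $n$ row queries. Taking $m=n$ proves the last assertion. ∎

### B.5. Proof of Proposition 1

Let $\sigma=(32\alpha\log q)^{-1/2}$, and repeat the construction with $y\in\{-\sigma,\sigma\}$ of conditional mean $f(\boldsymbol x)$. The only change in the bounds is that $|\xi_i|\le2/\sigma$ in (7). So $\bar a$ becomes $8aB/\sigma$, and the exponent in (9) is divided by $\sigma^2$. The requirements $|f|\le\sigma/2$ and $\bar a\le1/2$ still hold for large $q$. All four lower bounds are multiplied by $\sigma^2$.

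Replace each response $y$ by a draw $z$ with density $1+yz1\{|z|\le1/\sigma\}$ relative to $N(0,1)$. Given $\boldsymbol x$, and writing $f=f(\boldsymbol x)$, the relative density of $z$ is $1+fz1\{|z|\le1/\sigma\}$. That of $N(f,1)$ is $e^{fz-f^2/2}$. Their difference is at most

$$Cf^2(1+z^2)e^{|z|}+|z|1\{|z|>1/\sigma\}$$

in absolute value. The chi-squared divergence from $N(f,1)$ is therefore at most $C\{f^4+e^{-1/(4\sigma^2)}\}=C(f^4+q^{-8\alpha})$.

Under each of our priors, $f(\boldsymbol x)$ is a sum of $k$ independent centered terms, each with second moment $O(\delta^2)$ and square $O(\delta^2q^{1/4})$. Hence $\mathbb Ef^4\le Ck^2q^{1/4-4\alpha}$. The Kullback–Leibler divergence of the joint law of $f$ and the transformed sample from its Gaussian counterpart is thus at most $Cnk^2q^{1/4-4\alpha}$. For small $c$, the two laws are within $0.05$ in total variation.

A procedure that is $q$-accurate for Gaussian errors, run on the transformed responses, therefore satisfies (1) with prior-averaged probability at least $0.7$. The lower bounds apply to it, and $\sigma^2\asymp1/\log q$. ∎

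## References

Butucea, C., and Stepanova, N. (2017), "Adaptive Variable Selection in Nonparametric Sparse Additive Models," *Electronic Journal of Statistics*, 11, 2321–2357.

Canonne, C. L., Ron, D., and Servedio, R. A. (2015), "Testing Probability Distributions Using Conditional Samples," *SIAM Journal on Computing*, 44, 540–616.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011), "Efficient Learning with Partially Observed Attributes," *Journal of Machine Learning Research*, 12, 2857–2878.

Fan, J., Feng, Y., and Song, R. (2011), "Nonparametric Independence Screening in Sparse Ultra-High-Dimensional Additive Models," *Journal of the American Statistical Association*, 106, 544–557.

Gayraud, G., and Ingster, Y. (2012), "Detection of Sparse Additive Functions," *Electronic Journal of Statistics*, 6, 1409–1448.

Goldreich, O. (2017), *Introduction to Property Testing*, Cambridge: Cambridge University Press.

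Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Haupt, J., Castro, R. M., and Nowak, R. (2011), "Distilled Sensing: Adaptive Sampling for Sparse Detection and Estimation," *IEEE Transactions on Information Theory*, 57, 6222–6235.

Ingster, Y. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Jain, P., Tewari, A., and Kar, P. (2014), "On Iterative Hard Thresholding Methods for High-Dimensional M-Estimation," in *Advances in Neural Information Processing Systems* (Vol. 27).

Jamieson, K., Haas, D., and Recht, B. (2016), "The Power of Adaptivity in Identifying Statistical Alternatives," in *Advances in Neural Information Processing Systems* (Vol. 29).

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," in *Advances in Neural Information Processing Systems* (Vol. 31).

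Kotekal, S., and Gao, C. (2023), "Minimax Signal Detection in Sparse Additive Models," arXiv:2304.09398.

Li, M., Zhang, J., and Meng, C. (2024), "Nonparametric Additive Models for Billion Observations," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2024.2319684.

Malloy, M. L., and Nowak, R. D. (2014), "Sequential Testing for Sparse Recovery," *IEEE Transactions on Information Theory*, 60, 7862–7873.

Meier, L., van de Geer, S., and Bühlmann, P. (2009), "High-Dimensional Additive Modeling," *The Annals of Statistics*, 37, 3779–3821.

Murata, T., and Suzuki, T. (2018), "Sample Efficient Stochastic Gradient Iterative Hard Thresholding Method for Stochastic Sparse Linear Regression with Limited Attribute Observation," arXiv:1809.01765.

Raskutti, G., Wainwright, M. J., and Yu, B. (2012), "Minimax-Optimal Rates for Sparse Additive Models over Kernel Classes via Convex Programming," *Journal of Machine Learning Research*, 13, 389–427.

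Stone, C. J. (1985), "Additive Regression and Other Nonparametric Models," *The Annals of Statistics*, 13, 689–705.

Tyagi, H., and Vybíral, J. (2018), "Learning General Sparse Additive Models from Point Queries in High Dimensions," arXiv:1801.08499.

Wang, H., Yang, M., and Stufken, J. (2019), "Information-Based Optimal Subdata Selection for Big Data Linear Regression," *Journal of the American Statistical Association*, 114, 393–405.

Zhang, Y., Wang, L., Zhang, X., and Wang, H. (2023), "Independence-Encouraging Subsampling for Nonparametric Additive Models," arXiv:2302.13441.
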